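# Asymptotically sharp lower bounds for the spectral variation of a normal matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A\in\mathbb{C}^{n\times n}$ be normal and let $\widetilde A=A+E$ be arbitrary. Xu and Zhang bounded the $\ell^2$ matching distance $\mathbb D_2$ between the two spectra from above in terms of $E$ and the departure from normality $\|\Delta\|_F$ of $\widetilde A$. We prove a bound in the opposite direction:
$$\|\Delta\|_F^2\le 2\sqrt n\,\|E\|_F\,\mathbb D_2+(\sqrt n+2\log n+10)\|E\|_F^2 .$$
A refined form, together with explicit examples, gives the asymptotic value of the largest $\|\Delta\|_F$ compatible with $\|E\|_F\le1$ and $\mathbb D_2\le x$, provided that $x=o(\sqrt n)$. In particular, for perturbations that preserve the spectrum, the supremum of $\|\Delta\|_F/\|E\|_F$ is $n^{1/4}+o(1)$. We deduce that the worst-case ratio of the best Xu–Zhang bound to $\max\{\mathbb D_2,\|E\|_F\}$ is $(27n/4)^{1/4}+O(1)$. We also give a dimension-free lower bound for the $\ell^1$ matching distance, which involves the trace norm of $E$.

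## 1. Introduction

For $M\in\mathbb C^{n\times n}$, we write $\|M\|_F$ for the Frobenius norm, $\|M\|_{\rm tr}$ for the sum of the singular values, and $\mathcal D(M)$ for the diagonal part. The sum of the squared moduli of the eigenvalues is denoted by $S(M)$. Spectra are always counted with algebraic multiplicity. As in [6], we set
$$\delta(M):=\Big(\|M\|_F^2-\frac1n|{\rm tr}(M)|^2\Big)^{1/2},$$
which is the Frobenius distance from $M$ to the scalar matrices.

Let $A\in\mathbb C^{n\times n}$ be normal with spectrum $\{\lambda_i\}_{i=1}^n$, and let $\widetilde A=A+E$ have spectrum $\{\widetilde\lambda_i\}_{i=1}^n$. For $p=1,2$, we define
$$\mathbb D_p:=\min_\sigma\Big(\sum_{i=1}^n\big|\widetilde\lambda_{\sigma(i)}-\lambda_i\big|^p\Big)^{1/p},$$
where $\sigma$ runs over the permutations of $\{1,\dots,n\}$. Let $\widetilde A=\widetilde U(\widetilde\Lambda+\Delta)\widetilde U^*$ be a Schur decomposition, with $\widetilde\Lambda$ diagonal and $\Delta$ strictly upper triangular. The number
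$$\|\Delta\|_F=\big(\|\widetilde A\|_F^2-S(\widetilde A)\big)^{1/2}$$
is Henrici's *departure from normality* of $\widetilde A$ [4].

Hoffman and Wielandt [1] showed that $\mathbb D_2\le\|E\|_F$ when $\widetilde A$ is normal. For arbitrary $\widetilde A$, Sun [2] obtained
$$\mathbb D_2\le\sqrt n\,\|E\|_F.\tag{1.1}$$
Li and Sun [3] replaced $n$ by $n-s+1$ when $\widetilde A$ is unitarily similar to a direct sum of $s$ blocks. An upper bound involving $\|\Delta\|_F$ appears in [5]. Xu and Zhang [6] sharpened all three results, and their estimates were applied to non-normal $A$ in [7]. Among the estimates of [6, Theorem 3.6] are
$$\mathbb D_2\le\sqrt{\|E\|_F^2+\sqrt n\,\delta(E)\|\Delta\|_F},\tag{1.2}$$
$$\mathbb D_2\le\sqrt{\|E\|_F^2+2\delta(E)\|\Delta\|_F+\|\Delta\|_F^2}.\tag{1.3}$$

These bounds become large when $\|\Delta\|_F$ is large. To decide how far they can be improved, one must know whether a large departure from normality *forces* the eigenvalues to move. The closest earlier result known to us is László's inequality [8],
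$$\|\Delta\|_F\le\sqrt n\,\|E\|_F,\tag{1.4}$$
which takes no account of the displacement of the spectrum. For $\widetilde A\ne0$, the triangle inequality gives
$$\mathbb D_2\ge\|A\|_F-\|\widetilde\Lambda\|_F\ge\frac{\|\Delta\|_F^2}{2\|\widetilde A\|_F}-\|E\|_F,$$
but this becomes vacuous if one large eigenvalue is appended to both matrices.

We prove lower bounds that do not depend on the size of $A$ (see Theorem 3.4). Put
$$c_n:=10+2\log n .$$
If $A$ is normal and $E$ is not scalar, then
$$\mathbb D_2\ge\frac{\|\Delta\|_F^2}{2\sqrt n\,\delta(E)}-\frac12\Big(1+\frac{c_n}{\sqrt n}\Big)\delta(E),\tag{1.5}$$
$$\mathbb D_1\ge\frac{\|\Delta\|_F^2}{2\delta(E)}-8\|E\|_{\rm tr}.\tag{1.6}$$
Thus the spectrum must move once $\|\Delta\|_F^2>(\sqrt n+c_n)\delta(E)^2$. This threshold is asymptotically exact. More generally, define for $x\ge0$
$$\Gamma_n(x):=\sup\big\{\|\Delta\|_F^2:\ A\in\mathbb C^{n\times n}\text{ normal},\ \|E\|_F\le1,\ \mathbb D_2\le x\big\},$$
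$$\Phi(x):=\max_{0\le\theta\le\pi/2}\big(\sin2\theta+2x\cos\theta\big).$$
Note that $\max\{1,2x\}\le\Phi(x)\le1+2x$. For $n\ge2$ and $0\le x\le\sqrt{n/2}$, we show (see Theorem 4.2) that
$$\sqrt n\,\Phi(x)-x^2-2\le\Gamma_n(x)\le\sqrt n\,\Phi(x)+c_n.\tag{1.7}$$
The case $x=0$ replaces the factor $\sqrt n$ in (1.4) by the asymptotically optimal factor $n^{1/4}+o(1)$ when $A$ and $\widetilde A$ have the same spectrum. The case $x=1$ determines how much the estimates of [6] can exceed $\max\{\mathbb D_2,\|E\|_F\}$ (see Theorem 4.4).

The proofs use logarithmic potentials. Applying Jensen's formula to a perturbation determinant is a standard device (see, e.g., [10]), as is the subharmonic dependence of spectral quantities on a complex parameter [11]. We apply Jensen's formula in the coupling parameter, integrate over the spectral parameter, and then use an inequality of Ahlfors and Beurling [9].

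Section 2 collects the scalar facts that we need. The lower bounds are proved in Section 3. Section 4 gives the matching examples and the consequences for [6], and Section 5 concludes.

## 2. Preliminaries

We write $\mathrm d^2w$ for area measure on $\mathbb C$ and $|\Omega|$ for the area of $\Omega$. We also write $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. For $\alpha,\beta\in\mathbb C$ not both zero, Jensen's formula reads
$$\frac1{2\pi}\int_0^{2\pi}\log|\alpha+\beta e^{i\theta}|\,\mathrm d\theta=\log\max\{|\alpha|,|\beta|\}.\tag{2.1}$$
The first two lemmas are standard consequences of (2.1).

**Lemma 2.1.** *If the spectra of $M,N\in\mathbb C^{n\times n}$ lie in the disc $|w|<R$, then*
$$\frac2\pi\int_{|w|<R}\log\left|\frac{\det(wI-M)}{\det(wI-N)}\right|\mathrm d^2w=S(M)-S(N).$$

**Proof.** For $|a|<R$, polar coordinates and (2.1) give
$$\frac2\pi\int_{|w|<R}\log|w-a|\,\mathrm d^2w=4\int_0^Rr\log\max\{r,|a|\}\,\mathrm dr=|a|^2+R^2(2\log R-1).$$
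Sum over the eigenvalues of each matrix and subtract. ∎

**Lemma 2.2.** *Let $\zeta\in\mathbb C$, $\rho>1$, and $z_\theta=1+\rho e^{i\theta}$. Then*
$$\frac1{2\pi}\int_0^{2\pi}\frac{\rho^2-1}{|z_\theta|^2}\log|1-z_\theta\zeta|\,\mathrm d\theta=\log_+\frac{|1+(\rho^2-1)\zeta|}{\rho}.$$

**Proof.** Parametrize the same circle by $z=(\rho^2-1)e^{i\varphi}/(\rho-e^{i\varphi})$. Then $(\rho^2-1)|z|^{-2}\mathrm d\theta=\mathrm d\varphi$ and
$$1-z\zeta=\frac{\rho-\big(1+(\rho^2-1)\zeta\big)e^{i\varphi}}{\rho-e^{i\varphi}}.$$
Apply (2.1) to the numerator and the denominator. ∎

The second estimate below is the integrated form of the Ahlfors–Beurling inequality [9]. We include its short proof.

**Lemma 2.3.** *Let $\Omega\subset\mathbb C$ be bounded and measurable, and let $a,b\in\mathbb C$. Then*
$$\int_\Omega\frac{\mathrm d^2w}{|w-a|}\le2\sqrt{\pi|\Omega|},\tag{2.2a}$$
$$\int_\Omega\log\frac{|w-a|}{|w-b|}\,\mathrm d^2w\le\sqrt{\pi|\Omega|}\,|a-b|.\tag{2.2b}$$

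**Proof.** (a) Among sets of a given area, the integral is largest for the disc centered at $a$. For this disc equality holds.

(b) The potential $P(a)=\int_\Omega\log|w-a|\,\mathrm d^2w$ is continuously differentiable. Its derivative in any unit direction has the form $\int_{\Omega'}{\rm Re}(1/w)\,\mathrm d^2w$, where $\Omega'$ is congruent to $\Omega$. For every $t>0$, this integral is at most
$$t|\Omega|+\int_{\mathbb C}\Big({\rm Re}\frac1w-t\Big)_+\mathrm d^2w=t|\Omega|+\int_{-\pi/2}^{\pi/2}\frac{\cos^2\theta}{2t}\,\mathrm d\theta=t|\Omega|+\frac\pi{4t}.$$
Minimizing over $t$ gives $|\nabla P|\le\sqrt{\pi|\Omega|}$, and (2.2b) follows. ∎

We next introduce two nonnegative functions of $\zeta\in\mathbb C$:
$$h(\zeta):=\log_+\frac{|\zeta|}{|1-\zeta|},\qquad k(\zeta):=(2\,{\rm Re}\,\zeta-1)_+,$$
with $h(1)=+\infty$. Both vanish exactly when ${\rm Re}\,\zeta\le\frac12$.

**Lemma 2.4.** *For all $\zeta\in\mathbb C$ and $t>0$,*
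$$\min\{h(\zeta),t\}\le(t+2)k(\zeta),\tag{2.3a}$$
$$\log\max\{|\zeta|,|1-\zeta|\}+{\rm Re}\,\zeta\le2\int_0^1(|\zeta|-\eta)_+\,\mathrm d\eta.\tag{2.3b}$$

**Proof.** (a) The cases ${\rm Re}\,\zeta\le\frac12$ and $\zeta=1$ are clear. Otherwise, put $q=|1-\zeta|/|\zeta|=e^{-h(\zeta)}$. Since $1\le|\zeta|(1+q)$, we have
$$k(\zeta)=|\zeta|^2(1-q^2)\ge\frac{1-q}{1+q}=1-\frac2{e^{h(\zeta)}+1}\ge\frac{h(\zeta)}{h(\zeta)+2}\ge\frac{\min\{h(\zeta),t\}}{t+2}.$$

(b) Put $r=|\zeta|$ and $x={\rm Re}\,\zeta$. The right-hand side equals $r^2$ for $r\le1$ and $2r-1$ for $r\ge1$, so it is always at least $2r-1$.

If $x\ge\frac12$, the left-hand side is $\log r+x\le2r-1$. If $x<\frac12$ and $r\le1$, it is $\frac12\log(1-2x+r^2)+x\le r^2/2$. If $x<\frac12$ and $r>1$, it is
$$\log r+\frac12\log\Big(1+\frac{1-2x}{r^2}\Big)+x\le\log r+\frac12\le2r-1.\qquad∎$$

## 3. Lower bounds for the spectral variation of a normal matrix

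We first compare the eigenvalues of an arbitrary matrix with its diagonal entries. The perturbation bounds then follow by working in an eigenbasis of $A$.

**3.1. Two integral lemmas.** Let $N={\rm diag}(a_1,\dots,a_n)$, and let $F\in\mathbb C^{n\times n}$ satisfy
$$\mathcal D(F)=0,\qquad\|F\|_F=1.$$
For $z\in\mathbb C$, let
$$V(z):=\|N+zF\|_F^2-S(N+zF)$$
be the squared departure from normality of $N+zF$. The function $V$ is continuous and nonnegative.

For $w\notin\{a_1,\dots,a_n\}$, let $\zeta_1(w),\dots,\zeta_n(w)$ be the eigenvalues of $(wI-N)^{-1}F$. They tend to zero as $|w|\to\infty$, and they satisfy
$$\sum_{j=1}^n\zeta_j(w)=0,\tag{3.1a}$$
$$\prod_{j=1}^n\big(1-z\zeta_j(w)\big)=\frac{\det(wI-N-zF)}{\det(wI-N)}.\tag{3.1b}$$
For a continuous function $f:\mathbb C\to[0,\infty]$ of the variable $\zeta$, we define
$$\langle f\rangle:=\frac2\pi\int_{\mathbb C}\sum_{j=1}^nf\big(\zeta_j(w)\big)\,\mathrm d^2w.$$
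The bounds in the following lemma depend neither on $n$ nor on $N$.

**Lemma 3.1.** *For every $\eta>0$,*
$$\big\langle(|\zeta|-\eta)_+\big\rangle\le\frac2\eta.\tag{3.2a}$$
*Moreover, $\langle h\rangle$ is finite, and*
$$\langle k\rangle\le2,\tag{3.2b}$$
$$V(1)\le3+\langle h\rangle-2\langle k\rangle.\tag{3.2c}$$

**Proof.** Since $\mathcal D(F)=0$, we have $\|N+zF\|_F^2=S(N)+|z|^2$. Let $z$ range over a bounded set. For all sufficiently large $R$, Lemma 2.1 and (3.1b) give
$$\frac2\pi\int_{|w|<R}\sum_{j=1}^n\log|1-z\zeta_j(w)|\,\mathrm d^2w=|z|^2-V(z).\tag{3.3}$$
The integrand is a signed sum of $2n$ terms $\log|w-b|$ with $|b|<R$. Its $L^1$ norm on the disc is therefore bounded uniformly in $z$, and Fubini's theorem allows us to average (3.3) over circles in $z$. In each case below, the resulting integrand is nonnegative, so we may then let $R\to\infty$.

(a) Averaging over $|z|=1/\eta$ and using (2.1) and $V\ge0$, we get
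$$\big\langle\log_+(|\zeta|/\eta)\big\rangle\le\eta^{-2}.$$
For $r\ge0$,
$$(r-\eta)_+=\eta\log_+\frac r\eta+\int_\eta^\infty\log_+\frac r\xi\,\mathrm d\xi .$$
Hence $\langle(|\zeta|-\eta)_+\rangle\le\eta^{-1}+\int_\eta^\infty\xi^{-2}\,\mathrm d\xi=2/\eta$.

(b) Let $\overline V(\rho)$ be the mean of $V$ over the circle $|z-1|=\rho$. Take $\tau>0$ and $\rho=\sqrt{1+\tau}$, and average (3.3) over this circle with the weight $|z|^{-2}$. By Lemma 2.2 and $|z_\theta|\le1+\rho$,
$$\Big\langle\frac1\tau\log_+\frac{|1+\tau\zeta|}{\sqrt{1+\tau}}\Big\rangle=1-\frac1{2\pi}\int_0^{2\pi}\frac{V(z_\theta)}{|z_\theta|^2}\,\mathrm d\theta\le1-\frac{\overline V(\rho)}{(1+\rho)^2}.$$
As $\tau\downarrow0$, the function inside the brackets tends pointwise to $k/2$. Fatou's lemma and the continuity of $V$ yield
$$2\langle k\rangle+\overline V(1)\le4.\tag{3.4}$$
This implies (3.2b).

(c) Average (3.3) over $|z-1|=1$ and subtract (3.3) at $z=1$. The mean of $|z|^2$ on this circle is $2$. By (2.1), the mean of $\log|1-z\zeta|$ is $\log\max\{|1-\zeta|,|\zeta|\}$. Thus
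$$\langle h\rangle=\big(2-\overline V(1)\big)-\big(1-V(1)\big).$$
Combining this with (3.4) gives (3.2c). ∎

The estimate (3.2a) deteriorates as $\eta\to0$. For small $\eta$ we use the trace norm instead.

**Lemma 3.2.** *For every bounded measurable set $\Omega\subset\mathbb C$,*
$$\int_\Omega\sum_{j=1}^n|\zeta_j(w)|\,\mathrm d^2w\le2\sqrt{\pi|\Omega|}\,\|F\|_{\rm tr}.$$

**Proof.** Let $F=\sum_l\beta_lu_lv_l^*$ be a singular value decomposition, and put
$$\gamma_i:=\frac12\sum_l\beta_l\big(|(u_l)_i|^2+|(v_l)_i|^2\big),\qquad\text{so that}\quad\sum_{i=1}^n\gamma_i=\|F\|_{\rm tr}.$$
Choose a diagonal matrix $Q$ with $Q^2=(wI-N)^{-1}$. The numbers $\zeta_j(w)$ are the eigenvalues of $QFQ$. By Weyl's inequality [12, Section 3.3], the sum of their moduli is at most the trace norm of this matrix. Therefore
$$\sum_{j=1}^n|\zeta_j(w)|\le\sum_l\beta_l\|Qu_l\|_2\|Q^*v_l\|_2\le\sum_{i=1}^n\frac{\gamma_i}{|w-a_i|}.$$
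Now integrate and apply (2.2a). ∎

**3.2. The estimate based on the diagonal entries.** For $M=(m_{ij})\in\mathbb C^{n\times n}$ with spectrum $\{\mu_i\}_{i=1}^n$, we define
$$d(M):=\min_\sigma\sum_{i=1}^n|\mu_{\sigma(i)}-m_{ii}|.$$

**Theorem 3.3.** *Let $M\in\mathbb C^{n\times n}$, and suppose that $F=M-\mathcal D(M)\ne0$. Then*
$$\|M\|_F^2-S(M)\le2\|F\|_F\,d(M)+\Big(10+4\log\frac{\|F\|_{\rm tr}}{\|F\|_F}\Big)\|F\|_F^2.\tag{3.5}$$

**Proof.** By homogeneity, we may assume that $\|F\|_F=1$. We use the notation of subsection 3.1 with $N=\mathcal D(M)$, so the left-hand side of (3.5) is $V(1)$. We disregard the finitely many $w$ that are eigenvalues of $N$ or $M$. Set
$$H(w):=\sum_{j=1}^nh\big(\zeta_j(w)\big),\qquad t:=1+\frac{d(M)}2,\qquad\Omega:=\{w:H(w)>t\}.$$
The set $\Omega$ is bounded, because $H(w)=0$ for large $|w|$. Write $|\Omega|=\pi y^2$ with $y\ge0$.

By (2.3a),
$$\min\{H,t\}\le\sum_j\min\{h(\zeta_j),t\}\le(t+2)\sum_jk(\zeta_j).$$
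Hence $\langle h\rangle\le(t+2)\langle k\rangle+\frac2\pi\int_\Omega(H-t)\,\mathrm d^2w$. From (3.2c) and (3.2b), we obtain
$$V(1)\le3+2t-2ty^2+\frac2\pi\int_\Omega H\,\mathrm d^2w.\tag{3.6}$$

To estimate the last integral, we compare $H$ with
$$G(w):=-\sum_{j=1}^n\log|1-\zeta_j(w)|=\sum_{i=1}^n\log\frac{|w-m_{ii}|}{|w-\mu_{\sigma(i)}|}.$$
Here $\sigma$ attains $d(M)$, and the second equality is (3.1b) with $z=1$. By (2.2b),
$$\frac2\pi\int_\Omega G\,\mathrm d^2w\le2y\,d(M).\tag{3.7}$$

Put $\eta_0=1/(2\|F\|_{\rm tr})$, so that $\eta_0\le\frac12$. Using (3.1a) and then (2.3b), we have
$$\begin{aligned}H-G&=\sum_j\Big(\log\max\{|\zeta_j|,|1-\zeta_j|\}+{\rm Re}\,\zeta_j\Big)\\&\le2\eta_0\sum_j|\zeta_j|+2\int_{\eta_0}^1\sum_j(|\zeta_j|-\eta)_+\,\mathrm d\eta.\end{aligned}$$
We apply Lemma 3.2 to the first term and (3.2a) to the second. This gives
$$\frac2\pi\int_\Omega(H-G)\,\mathrm d^2w\le4y+4\log\big(2\|F\|_{\rm tr}\big).\tag{3.8}$$

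Since $2y\,d(M)+4y=4ty$, the estimates (3.6)–(3.8) yield
$$V(1)\le3+2t(1+2y-y^2)+4\log\big(2\|F\|_{\rm tr}\big).$$
As $1+2y-y^2\le2$, we conclude that
$$V(1)\le2d(M)+7+4\log2+4\log\|F\|_{\rm tr}.$$
Finally, $7+4\log2<10$. ∎

**3.3. The estimates for the matching distances.** For any permutation $\sigma$, the differences $\widetilde\lambda_{\sigma(i)}-\lambda_i$ have sum ${\rm tr}(E)$. We may therefore define
$$\widehat{\mathbb D}_2:=\Big(\mathbb D_2^2-\frac1n|{\rm tr}(E)|^2\Big)^{1/2}\le\mathbb D_2.$$

**Theorem 3.4.** *Let $A\in\mathbb C^{n\times n}$ be normal, and let $\widetilde A=A+E$ with $\delta(E)>0$. Then*
$$\|\Delta\|_F^2\le\Big(\sqrt n\,\Phi\big(\widehat{\mathbb D}_2/\delta(E)\big)+c_n\Big)\delta(E)^2,\tag{3.9a}$$
$$\widehat{\mathbb D}_2\ge\frac{\|\Delta\|_F^2}{2\sqrt n\,\delta(E)}-\frac12\Big(1+\frac{c_n}{\sqrt n}\Big)\delta(E),\tag{3.9b}$$
$$\mathbb D_1\ge\frac{\|\Delta\|_F^2}{2\delta(E)}-8\|E\|_{\rm tr},\tag{3.9c}$$
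*where $\|\Delta\|_F$ is the departure from normality of $\widetilde A$ and $c_n=10+2\log n$.*

**Proof.** After a unitary similarity, $A={\rm diag}(\lambda_1,\dots,\lambda_n)$. Write $E=(e_{ij})$. The diagonal entries of $\widetilde A$ are $\lambda_i+e_{ii}$, and its off-diagonal part is $F=E-\mathcal D(E)$. If $F=0$, then $\Delta=0$ and there is nothing to prove. Assume that $F\neq0$, and put $\alpha={\rm tr}(E)/n$. Since $\delta(E)=\|E-\alpha I\|_F$, there is a $\theta\in[0,\pi/2]$ such that
$$\|F\|_F=\delta(E)\cos\theta,\qquad\Big(\sum_{i=1}^n|e_{ii}-\alpha|^2\Big)^{1/2}=\delta(E)\sin\theta.$$

(a) Let $\sigma$ attain $\mathbb D_2$. Then $\sum_i|\widetilde\lambda_{\sigma(i)}-\lambda_i-\alpha|^2=\widehat{\mathbb D}_2^{\,2}$. The Cauchy–Schwarz inequality gives
$$d(\widetilde A)\le\sum_i\big|\widetilde\lambda_{\sigma(i)}-\lambda_i-\alpha\big|+\sum_i|e_{ii}-\alpha|\le\sqrt n\big(\widehat{\mathbb D}_2+\delta(E)\sin\theta\big).$$
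Because $\|F\|_{\rm tr}\le\sqrt n\|F\|_F$, Theorem 3.3 yields
$$\|\Delta\|_F^2\le2\sqrt n\,\delta(E)\cos\theta\,\big(\widehat{\mathbb D}_2+\delta(E)\sin\theta\big)+c_n\delta(E)^2.$$
This implies (3.9a).

(b) Insert $\Phi(x)\le1+2x$ into (3.9a) and rearrange.

(c) Taking the diagonal part does not increase the trace norm. Hence
$$d(\widetilde A)\le\mathbb D_1+\|E\|_{\rm tr},\qquad\|F\|_{\rm tr}\le2\|E\|_{\rm tr}.$$
We also have $\|F\|_F\le\delta(E)\le\|E\|_{\rm tr}$. Applying $\log x\le x-1$ to $x=\|E\|_{\rm tr}/\|F\|_F$, we get
$$\Big(10+4\log\frac{\|F\|_{\rm tr}}{\|F\|_F}\Big)\|F\|_F\le(6+4\log2)\|F\|_F+4\|E\|_{\rm tr}\le13\|E\|_{\rm tr}.$$
Theorem 3.3 now gives $\|\Delta\|_F^2\le\delta(E)\big(2\mathbb D_1+15\|E\|_{\rm tr}\big)$, and (3.9c) follows. ∎

If $\delta(E)=0$, then $\widetilde A$ is normal and $\Delta=0$. Setting $\mathbb D_1=\mathbb D_2=0$ in the remaining case, we obtain the following corollary.

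**Corollary 3.5.** *Let $A\in\mathbb C^{n\times n}$ be normal, and suppose that $\widetilde A=A+E$ has the same spectrum as $A$. Then*
$$\|\Delta\|_F^2\le(\sqrt n+c_n)\,\delta(E)^2,\tag{3.10a}$$
$$\|\Delta\|_F^2\le16\,\delta(E)\|E\|_{\rm tr}\le16\sqrt{{\rm rank}(E)}\,\|E\|_F^2.\tag{3.10b}$$

**Remark 3.6.** Deleting $\Delta$ from a Schur form of $\widetilde A$ produces a normal matrix with the same spectrum, at distance $\|\Delta\|_F$. By (3.10a), this distance is within a factor $n^{1/4}+o(1)$ of the least distance from $\widetilde A$ to such a matrix.

## 4. Sharpness of the estimates

The cyclic shift and the Jordan block form the classical extremal pair for (1.1). We modify this pair by enlarging the superdiagonal and choosing the corner entry so as to prescribe the spectrum.

**Example 4.1.** Let $n\ge2$. Let $J_n$ be the upper triangular nilpotent Jordan block of order $n$, and let $K_n$ be the matrix whose only nonzero entry is a $1$ in position $(n,1)$. For $0\le\theta<\pi/2$ and $0\le x\le\sqrt n\cos\theta$, put
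$$a=\cos\theta,\qquad b=a+\frac{\sin\theta}{\sqrt{n-1}},\qquad r=a-\frac x{\sqrt n},\qquad\varepsilon=\frac{r^n}{b^{n-1}}.$$
Then $0\le\varepsilon\le r\le a\le b$. Take
$$A=a(J_n+K_n),\qquad\widetilde A=bJ_n+\varepsilon K_n.$$

The matrix $A$ is a multiple of a permutation matrix, so it is normal. The characteristic polynomials of $A$ and $\widetilde A$ are $\lambda^n-a^n$ and $\lambda^n-r^n$. Every matching moves each eigenvalue by at least $a-r$, and the radial matching attains this value. Hence
$$\mathbb D_2=x,\qquad\mathbb D_1=\sqrt n\,x.$$
Moreover, ${\rm tr}(E)=0$ and
$$\|E\|_F^2=\sin^2\theta+(a-\varepsilon)^2\le1.$$
Finally, $\|\Delta\|_F^2=(n-1)b^2+\varepsilon^2-nr^2$. Expanding and dropping $\varepsilon^2$, we get
$$\|\Delta\|_F^2\ge\sqrt{n-1}\,\sin2\theta+2\sqrt n\,x\cos\theta-\cos2\theta-x^2.\tag{4.1}$$

**Theorem 4.2.** *Let $n\ge2$ and $0\le x\le\sqrt{n/2}$. Then*
$$\sqrt n\,\Phi(x)-x^2-2\le\Gamma_n(x)\le\sqrt n\,\Phi(x)+c_n,\tag{4.2a}$$
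$$\sqrt{n-1}\le\Gamma_n(0)\le\sqrt n+c_n.\tag{4.2b}$$
*In particular, $\Gamma_n(x_n)=(1+o(1))\sqrt n\,\Phi(x_n)$ whenever $0\le x_n=o(\sqrt n)$.*

**Proof.** (a) Suppose that $\|E\|_F\le1$ and $\mathbb D_2\le x$. We may assume that $\delta(E)>0$. Then
$$\delta(E)^2\,\Phi\big(\widehat{\mathbb D}_2/\delta(E)\big)=\max_{0\le\theta\le\pi/2}\Big(\delta(E)^2\sin2\theta+2\delta(E)\widehat{\mathbb D}_2\cos\theta\Big)\le\Phi(x).$$
The upper bound thus follows from (3.9a).

Both $\sin2\theta$ and $\cos\theta$ decrease on $[\pi/4,\pi/2]$, so $\Phi(x)$ is attained at some $\theta\le\pi/4$. For this $\theta$ we have $x\le\sqrt n\cos\theta$, and Example 4.1 applies. The lower bound follows from (4.1) and $\sqrt{n-1}\ge\sqrt n-1$.

(b) Use $\Phi(0)=1$ for the upper bound. For the lower bound, take $x=0$ and $\theta=\pi/4$ in (4.1).

The last assertion follows from (4.2a) and $\Phi(x)\ge\max\{1,2x\}$. ∎

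**Remark 4.3.** Example 4.1 also shows that the simpler estimates of Section 3 are sharp in the following senses.

(i) Take $\theta=0$ and $x=n^{1/4}$. Then $E$ has rank one, $\|E\|_{\rm tr}=\delta(E)\le1$, and
$$\|\Delta\|_F^2\ge(2-o(1))\sqrt n\,\mathbb D_2=(2-o(1))\mathbb D_1,\qquad\mathbb D_2\to\infty.$$
Hence the factor $\frac12$ in the first terms of (3.9b) and (3.9c) cannot be increased, even if the second terms are multiplied by an arbitrary constant.

(ii) Take $\theta=\pi/4$ and $x=0$. Then $\mathbb D_1=0$ and $\|\Delta\|_F^2\ge\sqrt{n-1}$. One singular value of $E$ is at most $1$, and the others equal $(2n-2)^{-1/2}$. For fixed $p>1$, the Schatten $p$-norm of $E$ is therefore $o(\sqrt n)$. So no constant multiple of this norm can replace the trace norm in (3.9c).

(iii) Padding the pair in (ii) with zero rows and columns shows that the order $\sqrt{{\rm rank}(E)}$ in (3.10b) is optimal.

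We now return to the upper bounds of Xu and Zhang. Let $\mathbb B$ be the infimum of all the bounds for $\mathbb D_2$ in [6, Lemmas 3.4 and 3.5, Theorems 3.6 and 3.10], taken over all admissible decompositions of $\widetilde A$. Each of these bounds is proved there as an upper bound for $\|\widetilde U^*E\widetilde U-\Delta\|_F$ in some Schur decomposition, so each is at least $\|\Delta\|_F-\|E\|_F$. One of them is (1.3), which is at most $\|\Delta\|_F+\|E\|_F$. Consequently,
$$\big|\mathbb B-\|\Delta\|_F\big|\le\|E\|_F.\tag{4.3}$$
Since $\mathbb D_2$ may vanish, we compare $\mathbb B$ with the larger of $\mathbb D_2$ and the Hoffman–Wielandt value $\|E\|_F$.

**Theorem 4.4.** *As $n\to\infty$,*
$$\sup\frac{\mathbb B}{\max\{\mathbb D_2,\|E\|_F\}}=\Big(\frac{27n}4\Big)^{1/4}+O(1),$$
*where the supremum is over all normal $A\in\mathbb C^{n\times n}$ and all $E\ne0$. The same holds for any other quantity $\mathbb B$ satisfying* (4.3).

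**Proof.** By homogeneity,
$$\sup\frac{\|\Delta\|_F}{\max\{\mathbb D_2,\|E\|_F\}}=\sqrt{\Gamma_n(1)}.$$
By (4.3), the supremum in the theorem differs from this number by at most $1$. The maximum defining $\Phi(1)$ is attained at $\theta=\pi/6$, so $\Phi(1)=3\sqrt3/2$. Theorem 4.2 gives $\Gamma_n(1)=\sqrt{27n/4}+O(\log n)$, and the result follows. ∎

**Remark 4.5.** Consider any valid upper bound for $\mathbb D_2$ that is never below $\|E\|_F$, whatever information about $A$ and $E$ it uses. By Theorem 4.4, there is no pair of matrices on which it improves $\mathbb B$ by more than a factor $(27n/4)^{1/4}+O(1)$. For (1.1), the corresponding factor is $\sqrt n$.

The remaining loss comes from passing to the Schur form. Indeed, the exact value of $\|\widetilde U^*E\widetilde U-\Delta\|_F$, minimized over all Schur decompositions, also satisfies (4.3).

The upper bounds in [3, 6] improve when $\widetilde A$ splits into $s$ blocks, with $n-s+1$ taking the place of $n$. Our last example shows that the lower bound has no such refinement.

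**Example 4.6.** Let $m\ge2$ and $n=m^2+m$. Let $Z$ be the diagonal matrix of order $m$ whose entries are the $m$-th roots of unity. Take
$$A=(J_m+K_m)\oplus\bigoplus_{j=0}^{m-1}\frac jmZ,\qquad\widetilde A=J_m\oplus\bigoplus_{j=0}^{m-1}\frac{j+1}mZ.$$
The matrix $A$ is normal, and both matrices have the spectrum of $\bigoplus_{j=0}^m\frac jmZ$. The matrix $\widetilde A$ has $s=m^2+1$ diagonal blocks, so $n-s+1=m$. We find
$$\mathbb D_2=0,\qquad\delta(E)^2=\|E\|_F^2=2,\qquad\|\Delta\|_F^2=m-1.$$
If (3.9a) or (3.9b) held with $n-s+1$ in place of $n$, we would get $m-1\le2(\sqrt m+c_m)$. This is false for large $m$.

## 5. Conclusions

A perturbation of a normal matrix must move the spectrum once it creates a departure from normality larger than $(\sqrt n+c_n)^{1/2}\delta(E)$, and this threshold is asymptotically exact. Beyond the threshold, our estimate gives the asymptotically exact relation between $\|\Delta\|_F$, $\|E\|_F$ and the least possible $\mathbb D_2$, as long as $\mathbb D_2=o(\sqrt n\,\|E\|_F)$. As a consequence, the best bound of [6] exceeds $\max\{\mathbb D_2,\|E\|_F\}$ by a worst-case factor $(27n/4)^{1/4}+O(1)$. We have not determined the exact leading constant of $\Gamma_n(x)$ when $x$ is proportional to $\sqrt n$, nor whether the logarithm in $c_n$ is needed.
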